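\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\title{Polylogarithmic Approximation in Quasi-Polynomial Time for Robust Minimum Cut and Partial Inverse Min-Max Spanning Tree Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the partial inverse min-max spanning tree problem, the edge weights of an $n$-vertex graph must be modified so that a prescribed forest lies in some min-max spanning tree. We study the case in which the modified edges are priced by $K$ arbitrary non-negative cost functions, where $K$ is part of the input, and the largest total price is minimized. This distance includes both the weighted sum and the bottleneck Hamming distance. We give a randomized $O(\log^{10}n\log 2K)$-approximation algorithm that runs in quasi-polynomial time. For every $\gamma>0$, ratio $\log^{1-\gamma}(nK)$ is impossible in such time unless NP has randomized quasi-polynomial time algorithms. The main step is a rounding theorem for directed $s$-$t$ cuts with $K$ budgets, which loses a factor $1+\varepsilon$ in the objective and a polylogarithmic factor in every budget. In particular, the robust minimum $s$-$t$ cut problem admits the same polylogarithmic ratio in randomized quasi-polynomial time.
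\end{abstract}

\section{Introduction}

A partial inverse combinatorial optimization problem prescribes part of a solution of an underlying problem. It asks for the cheapest modification of the weights after which this part extends to an optimal solution. Under a Hamming distance, one pays only for the set of modified elements. The weighted sum Hamming distance adds up their prices, and the bottleneck Hamming distance takes the largest price.

Spanning trees have received particular attention. The partial inverse minimum spanning tree problem (PInvMST) is APX-hard even when weights can only be increased \cite{LZD}. Under the weighted sum Hamming distance it has an $|F|$-approximation, where $F$ is the prescribed forest \cite{LZYZD}. In the partial inverse min-max spanning tree problem (PInvMMST), a tree is judged by its heaviest edge. This problem is polynomially solvable under the $l_1$-norm \cite{TS} and the bottleneck Hamming distance \cite{DLY}. Recently Dong, Li and Kong \cite{DLK} solved it under the weighted sum Hamming distance by a reduction to minimum cut.

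All these results assume a single price list. If prices are uncertain, or if several parties each bear part of the cost, there are $K$ price lists $c_1,\dots,c_K$, called \emph{scenarios}. We call the largest of the $K$ resulting totals the \emph{multi-scenario Hamming distance} (MSH). One scenario gives the weighted sum distance, and one scenario per edge gives the bottleneck distance. One scenario per vertex limits the amount of change at each vertex.

The reduction of \cite{DLK} now leads to the \emph{robust minimum cut problem}, which asks for a cut whose largest cost over the scenarios is minimum. For global cuts, this is polynomially solvable for fixed $K$ and strongly NP-hard in general \cite{AZ}. For $s$-$t$ cuts, Kasperski and Zieli\'nski \cite{KZ} excluded ratio $\log^{1-\gamma}K$ unless NP has quasi-polynomial time algorithms. The best published upper bound that we know for arbitrary scenarios is the ratio $K$ obtained by summing them \cite{ABV}. For the special case of one scenario per vertex, Charikar, Gupta and Schwartz \cite{CGS} obtained $O(\sqrt n)$, where $n$ is the number of vertices; see also \cite{KMZ}. In contrast, polylogarithmic ratios are known for robust spanning trees \cite{CVZ} and, in quasi-polynomial time, for robust shortest paths \cite{LXZ}.

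In this paper we obtain such a ratio for cuts. Our algorithms are randomized, and on an input $I$ with rational data they run in time
\begin{equation}\label{time}
n^{O(\log n/\log\log n)}\,|I|^{O(1)} .
\end{equation}
The main result is Theorem \ref{main}. Suppose that a directed $s$-$t$ cut of minimum cost is sought subject to $K$ budgets. For fixed $\varepsilon>0$, we find a cut that costs at most $1+\varepsilon$ times the optimum and exceeds each budget by a factor $O(\log^{10}n\log 2K)$. The same guarantee follows for the problem of \cite{DLK} with $K$ side budgets. Table \ref{tab} lists the resulting approximation ratios.

We also exclude ratio $\log^{1-\gamma}(nK)$ for PInvMMST under MSH, unless NP has randomized quasi-polynomial time algorithms. Under this assumption, its best ratio in quasi-polynomial time is therefore $\log^{\Theta(1)}(nK)$.

\begin{table}[htbp]
\centering
\caption{Approximation ratios obtained in randomized time (\ref{time})}\label{tab}
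\begin{tabular}{lll}
\hline
Problem & Ratio & Result\\
\hline
PInvMMST under MSH & $O(\log^{10}n\log 2K)$ & Corollary \ref{robust}\\
Robust directed $s$-$t$ cut & $O(\log^{10}n\log 2K)$ & Corollary \ref{robust}\\
PInvMST under MSH, no decrease on $F$ & $O(\log^{11}n\log 2K)$ & Theorem \ref{mst}\\
Robust undirected multicut & $O(\log^{14}n\log(nK))$ & Theorem \ref{multicut}\\
\hline
\end{tabular}
\end{table}

The classical rounding of a fractional cut compares a vertex potential with a random threshold. This gives the right expected cost in every scenario, but no concentration, because all edges depend on one random number. We replace the potential by a recursive maximum of conditioned potentials, each with its own small random shift. The new potential is almost as smooth as the old one, so the expectations are nearly preserved. The shifts at any one node of the recursion have only a polylogarithmic effect on any scenario, and this gives concentration.

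Three tools come from earlier work. They are the Sherali--Adams relaxation \cite{SA}, the exponential shifts used for graph decomposition in \cite{MPX,MPVX}, and a level-by-level estimate of exponential moments as in \cite{LXZ}. The recursive potential and its analysis are our contribution.

Section \ref{pre} defines the problems and reduces PInvMMST to a cut problem. Section \ref{cut} proves the rounding theorem. Section \ref{algs} derives the algorithms, Section \ref{lower} proves the lower bound, and Section \ref{concl} concludes.

\section{Preliminary}\label{pre}

Graphs may have parallel edges. For a cost function $c$ and an edge set $D$, let $c(D)=\sum_{e\in D}c(e)$. For a vertex set $S$, let $\partial S$ be the set of edges, or arcs, leaving $S$.

\begin{definition}
Let $G=(V,E)$ be a connected graph with a non-empty forest $F$, a weight function $w$, and non-negative bound functions $l$ and $u$. A weight function $w'$ is \emph{feasible} if
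\begin{enumerate}
\item[(1)] some min-max spanning tree with respect to $w'$ contains $F$;
\item[(2)] $w-l\le w'\le w+u$.
\end{enumerate}
Let $D(w')=\{e\mid w'(e)\ne w(e)\}$. Given $c_1,\dots,c_K:E\to\mathbb Q_{\ge0}$, \textbf{PInvMMST$_{MSH}$} asks for a feasible $w'$ minimizing $\max_i c_i(D(w'))$.

In the \textbf{budgeted version}, we are also given $c_0:E\to\mathbb Q_{\ge0}$ and $B_1,\dots,B_K\ge0$. We minimize $c_0(D(w'))$ over all feasible $w'$ with $c_i(D(w'))\le B_i$ for $1\le i\le K$.
\end{definition}

\begin{definition}
Let $(V,A)$ be a digraph with terminals $s\neq t$, costs $c_0,\dots,c_K:A\to\mathbb Q_{\ge0}$ and budgets $B_1,\dots,B_K\ge0$. The \textbf{budgeted minimum cut problem (BMC)} is to minimize $c_0(\partial S)$ over all $S$ with $s\in S$, $t\notin S$ and $c_i(\partial S)\le B_i$ for $1\le i\le K$.
\end{definition}

For a budgeted problem, an \emph{$(\alpha,\beta)$-solution} is a feasible weight function, or an $s$-$t$ cut, whose $c_0$-cost is at most $\alpha$ times the optimal value and whose $c_i$-cost is at most $\beta B_i$ for every $i\ge1$.

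An undirected edge is treated as two opposite arcs. We may also declare some edges \emph{frozen}, meaning that they must not be cut. This is one more budget, equal to $0$, so every $(\alpha,\beta)$-solution respects it.

\begin{theorem}[\cite{DLY}]\label{char}
Some min-max spanning tree with respect to $w'$ contains $F$ if and only if the edges $e$ with $w'(e)<\max_{f\in F}w'(f)$ do not connect $V$.
\end{theorem}

Following \cite{DLK}, let $\underline w=\max_{f\in F}(w(f)-l(f))$, and define the alternative set
\[
W_f=\{\underline w\}\cup\{w(f)\mid f\in F,\ w(f)\ge\underline w\}.
\]
For $p\in W_f$, let $F_p^>=\{f\in F\mid w(f)>p\}$ and $G(p)=(V,\{e\mid w(e)<p\})$. An edge $e$ of $G(p)$ is frozen if $w(e)+u(e)<p$. A \emph{standard set} is a set $F_p^>\cup\partial S$, where $p\in W_f$, $\emptyset\ne S\subsetneq V$, and the cut $\partial S$ is taken in $G(p)$ and has no frozen edge.

The next lemma is the reduction of \cite{DLK}, stated without reference to costs.

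\begin{lemma}\label{reduce}
Every standard set equals $D(w^*)$ for a feasible $w^*$. For every feasible $w'$, the set $D(w')$ contains a standard set.
\end{lemma}

\begin{proof}
Given a standard set, let $w^*=p$ on it and $w^*=w$ elsewhere. Condition (2) holds because $p\ge\underline w$ and no frozen edge is raised. Every edge of $F$ now has weight at most $p$, and every edge of $G$ leaving $S$ has weight at least $p$. Theorem \ref{char} gives condition (1).

Conversely, let $w'$ be feasible and let $p'=\max_{f\in F}w'(f)\ge\underline w$. Let $p$ be the largest element of $W_f$ with $p\le p'$. Each $f\in F_p^>$ has $w(f)\in W_f$, so $w(f)>p'$ and $f\in D(w')$. Let $S$ be a component of $(V,\{e\mid w'(e)<p'\})$. By Theorem \ref{char}, $S\ne V$. An edge $e$ of $G(p)$ leaving $S$ has $w(e)<p\le w'(e)\le w(e)+u(e)$. So it belongs to $D(w')$ and is not frozen.
\end{proof}

\section{Rounding for the budgeted minimum cut problem}\label{cut}

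\begin{theorem}\label{main}
Fix a rational $\varepsilon\in(0,1]$. On every instance of BMC that has a solution, Algorithm \ref{alg1} runs in time (\ref{time}) and, with probability at least $1-1/n$, returns a $(1+\varepsilon,\beta)$-solution with $\beta=O(\log^{10}n\log 2K)$.
\end{theorem}

We merge parallel arcs, so $|A|\le n^2$. We assume that $n$ is large in terms of $\varepsilon$, since otherwise all cuts can be enumerated. Set
\[
h=\Big\lceil\frac{8\ln n}{\ln\ln n}\Big\rceil,\quad
\delta=\frac1h,\quad
\kappa=\lceil5\ln n\rceil,\quad
\rho=\frac{\delta}{8\kappa},\quad
\eta=\frac{\varepsilon}{8h},\quad
a=1+\eta,
\]
\[
M=\frac{48h\kappa}{\eta\rho^3},\qquad
\beta=3hM\Big\lceil\ln\frac{24K}{\varepsilon}\Big\rceil .
\]
Then $\beta=O(h^6\kappa^4\log 2K)=O(\log^{10}n\log 2K)$, and
\begin{equation}\label{par}
\delta h\le1,\qquad \delta^h\le n^{-4},\qquad \rho\le\frac18,\qquad
\frac{a^h}{1-4\rho}\le1+\frac\varepsilon4\le2 .
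\end{equation}

\subsection{The lifted linear program}

The literal $X_v$ stands for $v\in S$, and $\bar X_v$ for $v\notin S$. We write an arc as $e=(e_0,e_1)$. For any integer $j$, let $e_j=e_0$ if $j$ is even and $e_j=e_1$ if $j$ is odd.

There is a variable $\mu(C)\ge0$ for every set $C$ of at most $h+2$ literals. Juxtaposition denotes union. We minimize $\sum_e c_0(e)\mu(X_{e_0}\bar X_{e_1})$ subject to $\mu(\emptyset)=1$ and
\begin{align}
&\mu(X_s)=1,\qquad \mu(X_t)=0,\label{lp1}\\
&\mu(C)=\mu(CX_v)+\mu(C\bar X_v) && (|C|\le h+1,\ v\in V),\label{lp2}\\
&\textstyle\sum_e c_i(e)\,\mu(CX_{e_0}\bar X_{e_1})\le B_i\,\mu(C) && (|C|\le h,\ 1\le i\le K).\label{lp3}
\end{align}
A solution of BMC gives a solution of this program with the same cost: let $\mu(C)$ indicate that all literals of $C$ hold. By (\ref{lp2}), $\mu$ does not increase when literals are added, and it vanishes on sets containing both $X_v$ and $\bar X_v$.

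\begin{remark}
The constraints (\ref{lp3}) with $C\ne\emptyset$ are essential. Take an $s$-$t$ path with $K\ge2$ arcs. Let the $i$-th arc cost $K$ in scenario $i$ and $0$ in the others, and let all budgets be $1$. Cutting each arc with probability $1/K$ meets every budget on average, although every cut exceeds some budget by a factor $K$. Constraint (\ref{lp3}) with $C=X_{e_0}\bar X_{e_1}$ rules out this solution.
\end{remark}

For a sequence of vertices $\sigma=y_0y_1\cdots y_{j-1}$, with repetitions allowed, let
\[
C_\sigma=\{X_{y_0},\bar X_{y_1},X_{y_2},\bar X_{y_3},\dots\},\qquad m(\sigma)=\mu(C_\sigma).
\]
Sequences of length at most $h$ are called \emph{nodes}. They form a tree whose root is the empty sequence $\emptyset$, and in which the children of $\sigma$ are the sequences $\sigma y$ with $y\in V$. For a node $\sigma$, let $x_\sigma(e)=\mu(C_\sigma X_{e_0}\bar X_{e_1})$. By (\ref{lp3}),
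\begin{equation}\label{budget}
\textstyle\sum_e c_i(e)\,x_\sigma(e)\le B_i\,m(\sigma).
\end{equation}

\begin{lemma}\label{facts}
Let $\sigma$ be a node of length $j$, let $y,v\in V$, and let $e\in A$.
\begin{enumerate}
\item[(a)] $m(\sigma vv)=0$ and $m(\sigma y)-m(\sigma yv)\le m(\sigma v)$.
\item[(b)] $m(\sigma e_j)-m(\sigma e_{j+1})\le x_\sigma(e)$, and $x_\pi(e)\le x_\sigma(e)$ for every node $\pi$ extending $\sigma$.
\item[(c)] If $\sigma$ has parent $\tau$, then $m(\sigma)\le x_\sigma(e)+m(\tau e_{j-2})+m(\sigma e_{j-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_v=X_v$ if $j$ is even, and $L_v=\bar X_v$ if $j$ is odd. Then
\[
m(\sigma v)=\mu(C_\sigma L_v),\quad m(\sigma yv)=\mu(C_\sigma L_y\bar L_v),\quad x_\sigma(e)=m(\sigma e_je_{j+1}).
\]
So $m(\sigma vv)=0$, and $m(\sigma y)-m(\sigma yv)=\mu(C_\sigma L_yL_v)\le m(\sigma v)$. This proves (a). Part (b) follows from (a) with $y=e_j$ and $v=e_{j+1}$, and from the monotonicity of $\mu$. For (c), write
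\[
m(\sigma)=x_\sigma(e)+\mu(C_\sigma\bar L_{e_j})+\mu(C_\sigma L_{e_j}L_{e_{j+1}}).
\]
The second term is at most $\mu(C_\tau\bar L_{e_j})=m(\tau e_{j-2})$. The third is at most $\mu(C_\sigma L_{e_{j+1}})=m(\sigma e_{j-1})$.
\end{proof}

\subsection{The random potential}

Each node $\sigma$ of length $j\ge1$ receives an independent \emph{shift} $\xi_\sigma$, exponentially distributed with rate $\kappa/\rho^j$. Let $\hat\xi_\sigma=\min\{\xi_\sigma,\rho^j\}$. Define
\begin{equation}\label{phi}
\Phi_\sigma(v)=
\begin{cases}
m(\sigma v), & |\sigma|=h;\\[2pt]
\max\limits_{y\in V}\big[m(\sigma y)+\hat\xi_{\sigma y}-a\,\Phi_{\sigma y}(v)\big], & |\sigma|<h,
\end{cases}
\end{equation}
and write $\Phi=\Phi_\emptyset$.

\begin{algorithm}[htbp]
\caption{Algorithm for BMC.}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE An instance of BMC.
\ENSURE An $s$-$t$ cut within the budgets $\beta B_1,\dots,\beta B_K$, or ``Failure''.
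\STATE Solve the linear program, and return ``Failure'' if it is infeasible;
\FOR{$\lceil8\varepsilon^{-1}\ln n\rceil$ independent trials}
\STATE Draw the shifts and compute $\Phi$ by Eqn. (\ref{phi});
\STATE Draw $\theta$ uniformly from $[2\rho,1-2\rho)$ and let $S=\{v\mid\Phi(v)>\theta\}$;
\STATE Record $S$ if $s\in S$, $t\notin S$ and $c_i(\partial S)\le\beta B_i$ for all $i\ge1$;
\ENDFOR
\RETURN a recorded $S$ minimizing $c_0(\partial S)$, or ``Failure'' if there is none.
\end{algorithmic}
\end{algorithm}

We analyze a single trial. Put
\[
b_{\sigma y}(v)=m(\sigma y)-a\,m(\sigma yv)-m(\sigma v).
\]
By Lemma \ref{facts}(a),
\begin{equation}\label{score}
b_{\sigma y}(v)\le-\eta\,m(\sigma yv)\le0,\qquad b_{\sigma v}(v)=0 .
\end{equation}

\begin{lemma}\label{pot}
For every choice of the shifts and every node $\sigma$ of length $j$,
\begin{enumerate}
\item[(a)] $|\Phi_\sigma(v)-m(\sigma v)|\le2\rho^{j+1}$ for all $v\in V$;
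\item[(b)] $\Phi_\sigma(e_j)-\Phi_\sigma(e_{j+1})\le a^{h-j}x_\sigma(e)$ for all $e\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $j$. For $j=h$, both parts follow from the definition and Lemma \ref{facts}(b).

Let $j<h$, and write $R_\sigma(v)=\Phi_\sigma(v)-m(\sigma v)$. Then
\begin{equation}\label{err}
R_\sigma(v)=\max_y\big[b_{\sigma y}(v)+\hat\xi_{\sigma y}-aR_{\sigma y}(v)\big].
\end{equation}
By (\ref{score}), $\max_y[b_{\sigma y}(v)+\hat\xi_{\sigma y}]$ lies in $[0,\rho^{j+1}]$. By induction, $|aR_{\sigma y}(v)|\le4\rho^{j+2}\le\rho^{j+1}$. This proves (a).

For (b), let $y$ attain the maximum in (\ref{phi}) for $v=e_j$. Using the same $y$ for $v=e_{j+1}$ gives
\begin{equation}\label{step}
\Phi_\sigma(e_j)-\Phi_\sigma(e_{j+1})\le a\big(\Phi_{\sigma y}(e_{j+1})-\Phi_{\sigma y}(e_{j+2})\big).
\end{equation}
Now apply the induction hypothesis and $x_{\sigma y}(e)\le x_\sigma(e)$.
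\end{proof}

Part (a) gives $\Phi(s)\ge1-2\rho$ and $\Phi(t)\le2\rho$, so $S$ is always an $s$-$t$ cut. Part (b) and (\ref{par}) give
\begin{equation}\label{marg}
\Pr[e\in\partial S]\le(1+\varepsilon/4)\,x_\emptyset(e).
\end{equation}
In particular, every budget equal to $0$ is respected. It remains to prove concentration for the positive budgets.

\subsection{Witnesses of cut arcs}

Whether an arc is cut depends on shifts throughout the tree. We bound this event by a count in which different subtrees contribute independently. The following definitions use the untruncated shifts.

\begin{definition}
Fix an arc $e$, and let $\sigma$ be a node of length $j<h$.
\begin{enumerate}
\item[(1)] A child $\sigma y$ is \emph{near} if
\[
b_{\sigma y}(e_j)+\xi_{\sigma y}\ge\max_z\big[b_{\sigma z}(e_j)+\xi_{\sigma z}\big]-8\rho^{j+2}.
\]
\item[(2)] The node $\sigma$ is \emph{regular} if it has at most $h$ near children and $\xi_{\sigma y}\le\rho^{j+1}$ for all $y$.
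\item[(3)] The \emph{candidates} are defined recursively: the root is a candidate, and so is every near child of a regular candidate.
\end{enumerate}
Let $\theta_\emptyset=\theta$ and $\theta_{\sigma y}=(m(\sigma y)+\xi_{\sigma y}-\theta_\sigma)/a$. A \emph{witness} of $e$ is a candidate $\pi$ of length $h$ such that
\[
m(\pi e_{h+1})\le\theta_\pi\le m(\pi e_h)\qquad\text{and}\qquad x_\pi(e)\ge\rho^{h+1}.
\]
\end{definition}

We need a standard property of exponential shifts; compare \cite{MPX,MPVX}.

\begin{lemma}\label{expo}
Let $b_y$ be finitely many real numbers, and let $\xi_y$ be independent exponential variables with rate $\nu$. For $\Delta>0$, let $N$ be the set of $y$ with $b_y+\xi_y\ge\max_z(b_z+\xi_z)-\Delta$.
\begin{enumerate}
\item[(a)] $\Pr[|N|>r]\le(1-\exp(-\nu\Delta))^r$ for every integer $r\ge0$, and $\Ex|N|\le\exp(\nu\Delta)$.
\item[(b)] Given all other variables and the event $y\in N$, the density of $\xi_y$ is at most $\nu$.
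\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we may assume that there are more than $r$ indices. Condition on the $(r+1)$-th largest value $z^*$ of $b_y+\xi_y$, and on the set of the $r$ indices with larger values. By memorylessness, these $r$ values exceed $\max\{z^*,b_y\}$ by independent exponential variables with rate $\nu$. If $|N|>r$, all these excesses are at most $\Delta$. This gives the tail bound, and summing over $r$ gives the expectation.

For (b), once the other variables are fixed, the event $y\in N$ is a lower bound on $\xi_y$. Memorylessness applies again.
\end{proof}

For the children of any node, $\nu\Delta=8\kappa\rho=\delta$. Different nodes use disjoint sets of shifts to determine their near children. Hence, for a fixed arc, a fixed node and any $r\le h$,
\begin{equation}\label{branch}
\Ex\big[\text{number of descendants reached by $r$ near steps}\big]\le\exp(\delta r)<3 .
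\end{equation}

\begin{lemma}\label{wit}
With probability $1-O(h/n^2)$, every arc of $\partial S$ has a witness.
\end{lemma}

\begin{proof}
For a fixed arc, a node of length less than $h$ is irregular with probability at most $\delta^h+n\exp(-\kappa)\le2n^{-4}$. This event is independent of whether the node is a candidate. By (\ref{branch}), the probability that some arc has an irregular candidate is at most $n^2\cdot3h\cdot2n^{-4}$. Also, $\theta$ is within $2\rho^{h+1}$ of some value $\Phi(v)$ with probability at most $8n\rho^{h+1}\le8n^{-3}$. Assume that neither event occurs.

Let $e\in\partial S$. For $j=0,\dots,h$ we construct a candidate $\sigma$ of length $j$ with
\begin{equation}\label{between}
\Phi_\sigma(e_{j+1})\le\theta_\sigma\le\Phi_\sigma(e_j).
\end{equation}
The root has this property. Given such a $\sigma$ with $j<h$, let $y$ attain the maximum in (\ref{phi}) for $v=e_j$. Since $\sigma$ is regular, the shifts of its children are not truncated. The same $y$ attains the maximum in (\ref{err}), where every term $aR_{\sigma z}(e_j)$ has absolute value at most $4\rho^{j+2}$. So $\sigma y$ is near, and hence a candidate. Moreover,
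\[
m(\sigma y)+\xi_{\sigma y}-a\Phi_{\sigma y}(e_{j+1})\le\theta_\sigma\le m(\sigma y)+\xi_{\sigma y}-a\Phi_{\sigma y}(e_j),
\]
which is (\ref{between}) for $\sigma y$.

For the last node $\pi$, (\ref{between}) is the first condition on a witness. Applying (\ref{step}) along the constructed path gives
\[
2\rho^{h+1}<\Phi(e_0)-\Phi(e_1)\le a^hx_\pi(e)\le2x_\pi(e),
\]
which is the second condition.
\end{proof}

\subsection{Concentration of the scenario costs}

The next lemma is the reason for taking $a>1$ in (\ref{phi}). It shows that a candidate $\sigma$ for $e$ either has small $m(\sigma)$, or has $x_\sigma(e)$ comparable to $m(\sigma)$.

\begin{lemma}\label{mass}
If $\sigma$ is a candidate of length $j$ for $e$, then $m(\sigma)\le x_\sigma(e)+4\rho^{j-1}/\eta$.
\end{lemma}

\begin{proof}
For $j\le1$ this follows from $m(\sigma)\le1$. Now consider any candidate $\pi$ of length $r\ge1$. By (\ref{score}), the maximum in the definition of a near child is non-negative. Since $\pi$ is near and its parent is regular,
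\[
\eta\,m(\pi e_{r-1})\le-b_\pi(e_{r-1})\le\xi_\pi+8\rho^{r+1}\le2\rho^r .
\]
For $j\ge2$, apply this to $\sigma$ and to its parent, and use Lemma \ref{facts}(c).
\end{proof}

Let $N_e(\sigma)$ be the number of witnesses of $e$ that have $\sigma$ as a prefix. Let $\mathcal G_j$ denote the information given by $\theta$ and by the shifts of all nodes of length at most $j$.

\begin{lemma}\label{cond}
For every arc $e$ and every node $\sigma$ of length $j$,
\[
\Ex[N_e(\sigma)\mid\mathcal G_j]\le\min\big\{3,\ 6\kappa\,x_\sigma(e)/\rho^{j+1}\big\}.
\]
\end{lemma}

\begin{proof}
If $j=h$, then $N_e(\sigma)\le1$, and $N_e(\sigma)=0$ unless $x_\sigma(e)\ge\rho^{h+1}$. So the bound holds.

Let $j<h$. For a node $\pi$ of length $h$ extending $\sigma$, let $\mathcal E_\pi$ be the event that all prefixes of $\pi$ longer than $\sigma$, including $\pi$, are near. This event is necessary for $\pi$ to be a witness, and it is independent of $\mathcal G_j$. By (\ref{branch}), $\sum_\pi\Pr[\mathcal E_\pi]<3$. This gives the first bound.

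For the second bound, let $\tau$ be the prefix of $\pi$ of length $j+1$, and fix all random variables except $\xi_\tau$. Then $\mathcal E_\pi$ is either impossible or equivalent to $\tau$ being near. By Lemma \ref{expo}(b), the density of $\xi_\tau$ given $\mathcal E_\pi$ is at most $\kappa/\rho^{j+1}$.

The number $\theta_\pi$ is an affine function of $\xi_\tau$ with slope $\pm a^{-(h-j)}$. By Lemma \ref{facts}(b), $\pi$ can be a witness only if $\xi_\tau$ lies in a fixed interval of length at most $a^hx_\pi(e)\le2x_\sigma(e)$. Therefore
\[
\Pr[\pi\text{ is a witness}\mid\mathcal G_j]\le\frac{2\kappa\,x_\sigma(e)}{\rho^{j+1}}\Pr[\mathcal E_\pi].
\]
Summing over $\pi$ completes the proof.
\end{proof}

\begin{lemma}\label{conc}
For every $\zeta\in(0,1)$, with probability at least $1-\zeta-O(h/n^2)$,
\[
c_i(\partial S)\le3hM\ln(3K/\zeta)\,B_i\qquad\text{for all }1\le i\le K .
\]
\end{lemma}

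\begin{proof}
Zero budgets were handled by (\ref{marg}). Fix $i$ with $B_i>0$, and scale $c_i$ so that $B_i=1$. Let
\[
Z=\sum_ec_i(e)N_e(\emptyset),\qquad Z_j=\Ex[Z\mid\mathcal G_j].
\]
Then $Z_h=Z$, and $c_i(\partial S)\le Z$ on the event of Lemma \ref{wit}. For $j<h$,
\[
Z_{j+1}=\sum_{|\sigma|=j}Y_\sigma,\qquad\text{where}\quad
Y_\sigma=\sum_ec_i(e)\,\Ex[N_e(\sigma)\mid\mathcal G_{j+1}].
\]

First, we check independence. Whether $\pi$ is a witness depends only on $\theta$ and on the shifts of the children of the proper prefixes of $\pi$. So $Y_\sigma$ is determined by $\mathcal G_j$ and the shifts of the children of $\sigma$. Hence, given $\mathcal G_j$, the variables $Y_\sigma$ with $|\sigma|=j$ are independent.

Next, we show that $0\le Y_\sigma\le M$. If $m(\sigma)=0$, no witness extends $\sigma$, so assume $m(\sigma)>0$. We have $N_e(\sigma)=0$ unless $\sigma$ is a regular candidate for $e$, and in that case at most $h$ of its children are candidates. These properties are determined by $\mathcal G_{j+1}$. Applying Lemma \ref{cond} to those children gives
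\[
\Ex[N_e(\sigma)\mid\mathcal G_{j+1}]\le h\min\big\{3,\ 6\kappa\,x_\sigma(e)/\rho^{j+2}\big\}.
\]
If $x_\sigma(e)\ge m(\sigma)/2$, the right side is at most $6h\,x_\sigma(e)/m(\sigma)$. Otherwise Lemma \ref{mass} gives $m(\sigma)\le8\rho^{j-1}/\eta$, and the right side is at most $\frac{48h\kappa}{\eta\rho^3}\,x_\sigma(e)/m(\sigma)$. In both cases it is at most $Mx_\sigma(e)/m(\sigma)$. Now (\ref{budget}) yields $Y_\sigma\le M$.

Finally, we estimate exponential moments. For $0\le z\le1/h$ we have $\exp(z)\le1+(1+1/h)z$. So for $0\le\lambda\le1/(hM)$,
\[
\Ex[\exp(\lambda Z_{j+1})\mid\mathcal G_j]
\le\prod_{|\sigma|=j}\Big(1+\big(1+\tfrac1h\big)\lambda\,\Ex[Y_\sigma\mid\mathcal G_j]\Big)
\le\exp\Big(\big(1+\tfrac1h\big)\lambda Z_j\Big).
\]
We apply this for $j=h-1,\dots,0$, starting with $\lambda=1/(3hM)$. This is allowed because $(1+1/h)^h<3$. Since $Z_0=\Ex[Y_\emptyset\mid\mathcal G_0]\le M$, we obtain
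\[
\Ex\exp\Big(\frac{Z}{3hM}\Big)\le\Ex\exp\Big(\frac{Z_0}{hM}\Big)<3 .
\]
By Markov's inequality, $Z>3hM\ln(3K/\zeta)$ has probability at most $\zeta/K$. A union bound over $i$, together with Lemma \ref{wit}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{marg}) and Markov's inequality, $c_0(\partial S)$ is at most $1+\varepsilon$ times the value of the linear program with probability at least
\[
1-\frac{1+\varepsilon/4}{1+\varepsilon}\ge\frac{3\varepsilon}8 .
\]
By Lemma \ref{conc} with $\zeta=\varepsilon/8$, one trial gives a $(1+\varepsilon,\beta)$-solution with probability at least $\varepsilon/4-o(1)$.

Finite precision suffices. Rounding $\theta$ and all truncated shifts to multiples of $n^{-4}$ changes each $\Phi(v)$ by at most $2hn^{-4}$, so it changes $S$ with probability $o(1)$. Thus a trial succeeds with probability at least $\varepsilon/8$, and all trials fail with probability at most $1/n$.

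The tree has $n^{O(h)}$ nodes, and the linear program has size $n^{O(h)}|I|^{O(1)}$. This gives the running time (\ref{time}).
\end{proof}

\begin{remark}
The analysis uses $h$ and $\delta$ only through (\ref{par}) and $h=O(\log n)$. For a constant $h$ and $\delta=1/\lceil n^{4/h}\rceil$, the same algorithm runs in polynomial time, with $\beta=O(n^{12/h}\log^4n\log 2K)$.
\end{remark}

\section{Algorithms for PInvMMST$_{MSH}$ and related problems}\label{algs}

\subsection{The budgeted version and PInvMMST$_{MSH}$}

Lemma \ref{reduce} and Algorithm \ref{alg1} lead to Algorithm \ref{alg2}.

\begin{algorithm}[htbp]
\caption{Algorithm for the budgeted version of PInvMMST.}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $G,F,w,l,u$, costs $c_0,\dots,c_K$ and budgets $B_1,\dots,B_K$.
\ENSURE A feasible weight function, or ``Failure''.
\STATE Compute $W_f$ and fix a vertex $s$;
\FORALL{$t\ne s$ and $p\in W_f$ with $c_i(F_p^>)\le B_i$ for all $i\ge1$}
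\STATE Run Algorithm \ref{alg1} on $G(p)$ with its frozen edges, terminals $s,t$ and budgets $B_i-c_i(F_p^>)$;
\STATE If it returns $S$, record the function equal to $p$ on $F_p^>\cup\partial S$ and to $w$ elsewhere;
\ENDFOR
\RETURN a recorded $w^*$ minimizing $c_0(D(w^*))$, or ``Failure'' if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{inv}
Fix a rational $\varepsilon\in(0,1]$. If the budgeted version of PInvMMST has a solution, then in time (\ref{time}) and with probability at least $1-1/n$, Algorithm \ref{alg2} returns a $(1+\varepsilon,O(\log^{10}n\log 2K))$-solution.
\end{theorem}

\begin{proof}
Every recorded function is feasible by the proof of Lemma \ref{reduce}. Its $c_i$-cost is at most $c_i(F_p^>)+\beta(B_i-c_i(F_p^>))\le\beta B_i$.

The set changed by an optimal solution contains a standard set $F_p^>\cup\partial S$, whose two parts are disjoint. After complementing $S$ if necessary, $s\in S$. Choose $t\notin S$. Then $S$ is a solution of the instance of BMC built for $p$ and $t$. Applying Theorem \ref{main} to this call gives the bound on the $c_0$-cost.
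\end{proof}

\begin{cor}\label{robust}
PInvMMST$_{MSH}$, and the problem of minimizing $\max_ic_i(\partial S)$ over the $s$-$t$ cuts of a digraph, have randomized $O(\log^{10}n\log 2K)$-approximation algorithms with running time (\ref{time}).
\end{cor}

\begin{proof}
Let $\hat c(e)=\max_ic_i(e)$, and let $E$ denote the set of edges or arcs. If the optimal value $opt$ is positive, then $\hat c(e)\le opt\le|E|\,\hat c(e)$, where $e$ maximizes $\hat c$ over the optimal edge set. So some number $B$ among $0$ and the numbers $2^r\hat c(e)$, with $e\in E$ and $0\le r\le\lceil\log_2|E|\rceil$, satisfies $opt\le B\le2\,opt$.

For each of these numbers, apply Theorem \ref{inv} or Theorem \ref{main} with $c_0=0$ and all budgets equal to that number. Return the best solution found.
\end{proof}

\subsection{Two related problems}

PInvMST is defined like PInvMMST, with a minimum spanning tree in condition (1). The following result covers, in particular, the case in which weights can only be increased.

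\begin{theorem}\label{mst}
If $l=0$ on $F$, then PInvMST under the multi-scenario Hamming distance has a randomized $O(\log^{11}n\log 2K)$-approximation algorithm with running time (\ref{time}).
\end{theorem}

\begin{proof}
Order $F=\{f_1,\dots,f_k\}$ by non-decreasing weight. Let $G_j$ be the graph on $V$ with the edges $f_1,\dots,f_{j-1}$ and all $e\notin F$ with $w(e)<w(f_j)$. In $G_j$, freeze the edges of $F$ and the edges with $w(e)+u(e)<w(f_j)$.

Take disjoint copies of $G_1,\dots,G_k$, each edge keeping its costs. For every $j$, identify one end of $f_j$ in the $j$-th copy with a common vertex $s$, and the other end with a common vertex $t$. The resulting graph $\Gamma$ has at most $n^2$ vertices.

Consider an $s$-$t$ cut of $\Gamma$ without frozen edges. Raise every edge $e$ of $G$ that has a copy in the cut to $w(e)+u(e)$. Run Kruskal's algorithm, breaking ties in favor of $f_1,\dots,f_k$ in this order. The edges examined before $f_j$ lie in $G_j$ and are not cut there, so $f_j$ is accepted. Thus we obtain a feasible solution, which costs at most as much as the cut in every scenario.

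Conversely, let $w'$ be feasible, with a minimum spanning tree $T\supseteq F$. Let
\[
Q_j=\{f_1,\dots,f_{j-1}\}\cup\{e\notin F\mid w'(e)<w(f_j)\}.
\]
Since $w'(f_j)\ge w(f_j)$, the fundamental cut of $f_j$ in $T$ avoids $Q_j$. So $f_j$ joins two different components of $(V,Q_j)$. Let $S_j$ be the one containing fewer ends of edges of $F$, with ties broken arbitrarily. Every edge of $G_j$ leaving $S_j$ belongs to $D(w')$ and is not frozen in $G_j$.

We have $Q_j\cup\{f_j\}\subseteq Q_{j+1}$. Whenever a vertex lies in $S_j$, adding $f_j$ at least doubles the number of vertices of $F$ in its component. Hence each vertex lies in at most $\log_2(2k)$ sets $S_j$, and each edge leaves at most $2\log_2(2k)$ of them. The $k$ cuts together form an $s$-$t$ cut of $\Gamma$ whose $c_i$-cost is at most $2\log_2(2k)\,c_i(D(w'))$ for every $i$.

The theorem follows by applying the algorithm of Corollary \ref{robust} to $\Gamma$, with an additional zero budget for the frozen edges.
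\end{proof}

A \emph{multicut} of an undirected graph is an edge set whose deletion separates each of a given list of terminal pairs.

\begin{theorem}\label{multicut}
Minimizing $\max_ic_i(D)$ over the multicuts $D$ of an undirected graph has a randomized $O(\log^{14}n\log(nK))$-approximation algorithm with running time (\ref{time}).
\end{theorem}

\begin{proof}
Guess $B$ as in Corollary \ref{robust}, and set all budgets to $B$. Replace (\ref{lp1}) by $\mu(X_v)=1/2$ for all $v$, and $\mu(X_y\bar X_z)\ge1/4$ for all terminal pairs $y,z$. This program is feasible: delete an optimal multicut, and put each component into $S$ independently with probability $1/2$. The function $d(y,z)=\mu(X_y\bar X_z)$ is a pseudometric, by (\ref{lp2}) and $\mu(X_v)=1/2$.

By Bourgain's theorem \cite{Bou,LLR}, one can efficiently sample a non-empty set $Q\subseteq V$ such that, for all $y,z$,
\[
\Ex|d(y,Q)-d(z,Q)|=\Omega\big(d(y,z)/\log n\big).
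\]
Run one trial in which the root has only the children $y\in Q$, and $\theta$ is uniform on $[-1,1]$. By Lemma \ref{pot}(a) for these children, $\Phi(v)$ is within $2\rho$ of $1/2-a\,d(v,Q)$. Since $\rho=o(1/\log n)$, each terminal pair is separated with probability $\Omega(1/\log n)$.

Lemma \ref{pot}(b) and Lemmas \ref{wit} and \ref{cond} keep their proofs. In Lemma \ref{mass}, the displayed estimate may now fail for $r=1$, which affects only the case $j=2$. Since $m(\sigma)\le1$, that lemma holds with $\rho^{j-2}$ in place of $\rho^{j-1}$. Therefore Lemma \ref{conc} holds with $M/\rho$ in place of $M$.

Take $\zeta=1/n$, and return the union of the cuts from $O(\log^2n)$ independent trials. With probability $1-o(1)$ it is a multicut. Its cost in every scenario is then $O(\log^2n\cdot hM\rho^{-1}\log(nK))B$, which is $O(\log^{14}n\log(nK))B$, except with probability $o(1)$.
\end{proof}

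\section{Lower bound for PInvMMST$_{MSH}$}\label{lower}

The lower bound of \cite{KZ} concerns $s$-$t$ cuts, whereas PInvMMST may use any cut of $G(p)$. We recall their gap amplification and then remove the terminals.

\begin{theorem}
For every $\gamma\in(0,1)$, PInvMMST$_{MSH}$ has no randomized quasi-polynomial time algorithm with ratio $\log^{1-\gamma}(nK)$, even for $|F|=1$, unless 3SAT has a randomized quasi-polynomial time algorithm.
\end{theorem}

\begin{proof}
In this proof a scenario is an edge set, and the cost of a cut is the number of its edges in that set. Take a 3SAT formula with $q$ clauses in which some variable occurs with both signs.

\emph{Step 1: a gap for $s$-$t$ cuts.} Let $P$ consist of $q$ internally disjoint $s$-$t$ paths, one per clause. Each path has three edges, labelled by the literals of its clause. Let $\Gamma_0$ be a single edge $st$, which is also its only scenario. Obtain $\Gamma_{r+1}$ by replacing every edge of $P$ with a copy of $\Gamma_r$. To form a scenario of $\Gamma_{r+1}$, choose two edges of $P$ with complementary labels, choose a scenario in each of the two copies, and take the union.

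If the formula is satisfiable, cut recursively one true literal per clause. This gives an $s$-$t$ cut of $\Gamma_r$ that costs at most $1$ in every scenario. If it is unsatisfiable, every $s$-$t$ cut of $P$ contains two complementary labels. By induction, every $s$-$t$ cut of $\Gamma_r$ then costs at least $2^r$ in some scenario.

Put $g=2^r$. The graph $\Gamma_r$ has $(3q)^r$ edges and at most $(3q)^{2g}$ scenarios.

\emph{Step 2: removing the terminals.} Take a Boolean variable $X_v$ for every non-terminal vertex $v$ of $\Gamma_r$, and set $X_s=1$ and $X_t=0$. The \emph{size} of a Boolean function of these variables is the least number of leaves in a decision tree computing it. The vertices of a new graph $G'$ are the functions of size at most $2g$. Its edges and scenarios are of two kinds.
\begin{enumerate}
\item[(1)] For each vertex $\varphi$ of size more than $g$, fix a smallest tree and $g$ of its leaves. For each such leaf, replace the subtree at its parent by the subtree at its sibling. This gives a function of smaller size, which differs from $\varphi$ only on inputs reaching that leaf. Join $\varphi$ to these $g$ functions, and make the $g$ edges a scenario.
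\item[(2)] For each $\varphi\not\equiv0$ of size at most $g$, add a copy of the edges and scenarios of $\Gamma_r$ under the map $v\mapsto\varphi\wedge X_v$. Discard loops. This map sends $s$ to $\varphi$ and $t$ to the zero function.
\end{enumerate}
Every vertex is connected to the zero function, so $G'$ is connected.

Suppose that the formula is satisfiable, and let $\chi$ be the indicator vector of the source side of the cut from Step 1. Consider the non-trivial cut $\{\varphi\mid\varphi(\chi)=1\}$ of $G'$. It costs at most $1$ in a scenario of kind (1), because $\chi$ reaches only one leaf of a tree. On a copy of $\Gamma_r$ it induces either no cut edge or the cut from Step 1. So it costs at most $1$ in every scenario.

Suppose that the formula is unsatisfiable, and consider any non-trivial cut of $G'$. Let $\varphi$ have least size on the side not containing the zero function. If its size exceeds $g$, all $g$ edges of its scenario of kind (1) are cut. Otherwise, the cut induces an $s$-$t$ cut on the copy of $\Gamma_r$ belonging to $\varphi$. In both cases some scenario has cost at least $g$.

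\emph{Step 3: the inverse problem.} Give all edges of $G'$ the values $w=0$, $l=0$ and $u=1$. Add an edge $f$ between two vertices of $G'$, with $w(f)=1$ and $l(f)=u(f)=0$, and let $F=\{f\}$. Then $W_f=\{1\}$ and $G(1)=G'$. By Lemma \ref{reduce}, the optimal value is at most $1$ if the formula is satisfiable, and at least $g$ otherwise.

There are at most $(8(3q)^r)^{2g}$ decision trees with at most $2g$ leaves, and two such trees can be tested for equivalence in polynomial time. So the construction takes time $\exp(O(g\log g\log q))$, and $\log(nK)=O(g\log g\log q)$. Choose $g=\Theta(\log^{2/\gamma}q)$. Then the reduction is quasi-polynomial and $\log^{1-\gamma}(nK)=o(g)$, which proves the theorem.
\end{proof}

\section{Conclusion}\label{concl}

We have studied the partial inverse min-max spanning tree problem with arbitrarily many price lists. A rounding theorem for directed cuts keeps one cost within a factor $1+\varepsilon$ and all budgets within a polylogarithmic factor. It gives polylogarithmic approximations, in randomized quasi-polynomial time, for this problem and for robust minimum cut. A nearly logarithmic loss is unavoidable unless NP has randomized quasi-polynomial time algorithms.

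We have not determined the best exponent of the logarithm, nor whether a polylogarithmic ratio for arbitrary scenarios is possible in polynomial time. For PInvMST, our result does not cover decreasing the weights of the prescribed edges.

\begin{thebibliography}{99}
\bibitem{ABV} H. Aissi, C. Bazgan, D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: a survey. \emph{European J. Oper. Res.} 197 (2009).
\bibitem{AZ} A. Armon, U. Zwick. Multicriteria global minimum cuts. \emph{Algorithmica} 46 (2006).
\bibitem{Bou} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.} 52 (1985).
\bibitem{CGS} M. Charikar, N. Gupta, R. Schwartz. Local guarantees in graph cuts and clustering. IPCO 2017. arXiv:1704.00355.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
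\bibitem{DLK} Q. Dong, X. Li, X. Kong. Combinatorial algorithms for partial inverse min-max spanning tree problem under the weighted sum Hamming distance. arXiv:2611.00094 (2026).
\bibitem{DLY} Q. Dong, X. Li, Y. Yang. Partial inverse min-max spanning tree problem under the weighted bottleneck Hamming distance. \emph{J. Comb. Optim.} 46 (2023).
\bibitem{KMZ} S. Kalhan, K. Makarychev, T. Zhou. Correlation clustering with local objectives. NeurIPS 2019. arXiv:1902.10829.
\bibitem{KZ} A. Kasperski, P. Zieli\'nski. On the approximability of minmax (regret) network optimization problems. \emph{Inform. Process. Lett.} 109 (2009).
\bibitem{LXZ} S. Li, C. Xu, R. Zhang. Polylogarithmic approximations for robust $s$-$t$ path. ICALP 2024.
\bibitem{LZD} X. Li, Z. Zhang, D.-Z. Du. Partial inverse maximum spanning tree in which weight can only be decreased under $l_p$-norm. \emph{J. Global Optim.} 70 (2018).
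\bibitem{LZYZD} X. Li, Z. Zhang, R. Yang, H. Zhang, D.-Z. Du. Approximation algorithms for capacitated partial inverse maximum spanning tree problem. \emph{J. Global Optim.} 77 (2020).
\bibitem{LLR} N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica} 15 (1995).
\bibitem{MPVX} G. L. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.
\bibitem{MPX} G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
\bibitem{SA} H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3 (1990).
\bibitem{TS} J. Tayyebi, A. R. Sepasian. Partial inverse min-max spanning tree problem. \emph{J. Comb. Optim.} 40 (2020).
\end{thebibliography}

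\end{document}
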